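\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\dbE{\mathbb{E}}
\def\dbR{\mathbb{R}}
\def\dbX{\mathbb{X}}
\def\sU{\mathscr{U}}
\def\sG{\mathscr{G}}
\def\sQ{\mathscr{Q}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\e{\varepsilon}
\def\f{\varphi}
\def\g{\gamma}
\def\Th{\Theta}
\def\Si{\Sigma}
\def\lan{\langle}
\def\ran{\rangle}
\def\les{\leqslant}
\def\ges{\geqslant}
\def\wt{\widetilde}
\def\tr{\mathop{\rm tr}}

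\begin{document}

\title{\bf Stochastic Linear Quadratic Controls with\\ A Sublinear Recursive Cost Functional in Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study an infinite horizon stochastic linear quadratic (LQ, for short) problem with constant coefficient matrices and positive definite weights. The cost is given by a backward stochastic differential equation (BSDE, for short) with an arbitrary sublinear generator; Li and Yong treated linear generators. For the homogeneous problem we prove the equivalence of five properties: finiteness of the value, finiteness under each single weight process of the generator, stabilizability by a Lipschitz homogeneous feedback, existence of a convex Lyapunov function smooth off the origin, and viscosity solvability of a nonlinear counterpart of the algebraic Riccati equation. When they hold, the nonhomogeneous problem has a unique optimal control, which is characterized by a forward-backward system and has a Borel feedback representation. In the homogeneous case, Lipschitz feedbacks are then optimal up to any factor larger than one, and the optimal closed-loop system is uniquely solvable if the noise is nondegenerate. Examples show that neither constant weight parameters nor linear feedbacks suffice.

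\medskip

\noindent{\bf Keywords.} Linear quadratic control, recursive cost functional, sublinear generator, stabilizability, forward-backward stochastic differential equation, Riccati equation.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N10, 60H10, 93E15, 49L25.

\section{Introduction.}

Let $\Omega=C_0([0,\infty);\dbR^d)$ carry the Wiener measure $\mathbb P$, let $W$ be the coordinate process, and let $\mathbb F=\{\mathcal F_s\}_{s\ges0}$ be its augmented filtration. We write $\dbE_s=\dbE[\,\cdot\,|\mathcal F_s]$. All processes are $\mathbb F$-progressively measurable, and $K,c$ denote generic positive constants. The {\it state equation} is
\begin{equation}\label{state}
dX(s)=[AX(s)+Bu(s)+b(s)]ds+[\Si(X(s),u(s))+\sigma(s)]dW(s),\qquad X(0)=x,
\end{equation}
where $\Si(x,u)$ is the $n\times d$ matrix with columns $C_ix+D_iu$. The control belongs to the set $\sU$ of $\dbR^m$-valued processes with locally square integrable paths. Other initial times reduce to $0$ by a shift. The {\it recursive cost} is $Y(0)$, where $(Y,Z)$ solves, in a sense specified in Section 2,
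\begin{equation}\label{BSDE0}
dY(s)=-[g(Y(s),Z(s))+f(s,X(s),u(s))]ds+\lan Z(s),dW(s)\ran,\qquad s\ges0,
\end{equation}
with
$$f(s,x,u)=f_0(x,u)+2\lan q(s),x\ran+2\lan r(s),u\ran,\qquad f_0(x,u)=\lan Qx,x\ran+2\lan Sx,u\ran+\lan Ru,u\ran.$$
Two hypotheses are in force throughout.

\medskip

{\bf(H1)} $A,C_i\in\dbR^{n\times n}$ and $B,D_i\in\dbR^{n\times m}$. The function $g:\dbR\times\dbR^d\to\dbR$ is convex and positively homogeneous. Equivalently, for a nonempty compact convex set $\Gamma\subset\dbR\times\dbR^d$,
$$g(y,z)=\max_{(E,F)\in\Gamma}\{-Ey-\lan F,z\ran\}.$$

{\bf(H2)} $Q$ and $R$ are symmetric and the form $f_0$ is positive definite. The function $w=(b,\sigma,q,r)$ is deterministic and belongs to $\cH=L^2((0,\infty),e^{-E_0s}ds)$, where $E_0=\min\{E\mid(E,F)\in\Gamma\}$.

\medskip

The problem is {\it homogeneous} if $w=0$. No sign is imposed on $E_0$, and the noise may be degenerate.

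Recursive criteria go back to Duffie--Epstein \cite{DE}; see Peng \cite{Peng} and El Karoui--Peng--Quenez \cite{EPQ} for the BSDE formulation. The basic nonlinear example of (H1) is the drift ambiguity model $g(y,z)=-Ey+\kappa|z|$ of Chen--Epstein \cite{CE}. In a finite horizon, Yong \cite{Yong} studied LQ problems under a $g$-expectation. Linear generators were treated by Li--Yong \cite{LY1}, and by Ma--Liu--Meng \cite{MLM} with jumps, random coefficients and indefinite weights. In an infinite horizon, Luo--Li--Wei \cite{LLW} and Huang--Wei \cite{HW} obtained viscosity characterizations for nonlinear generators. They work under monotonicity or dissipativity conditions on the coefficients, which make the cost finite from the outset.

The closest work is Li--Yong \cite{LY2}, where $d=1$ and $g(y,z)=-Ey-Fz$. There the cost is an expectation against one weight process $\mu$. Multiplying the state and the control by $\sqrt\mu$ produces a classical LQ problem, to which the theory of Sun--Yong \cite{SY} applies. Assuming that the uncontrolled system is weighted $L^2$-stable, Theorems 5.2 and 5.3 of \cite{LY2} characterize open-loop optimality by a forward-backward stochastic differential equation (FBSDE, for short) and closed-loop optimality by an algebraic Riccati equation (ARE, for short).

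For a nonlinear $g$, the relevant weight depends on the control and the value function need not be quadratic, so this reduction is not available. In the current paper we extend the theory to every sublinear $g$, under a stabilizability condition that is necessary as well as sufficient. The main result, Theorem \ref{main}, gives five equivalent forms of this condition. One of them is the solvability of equation \eqref{Ric}, which takes the place of the ARE. Theorem \ref{open} is the FBSDE characterization. Theorem \ref{closed} gives a Borel feedback representation for all data and, for the homogeneous problem, nearly optimal Lipschitz feedbacks. It also gives unique solvability of the optimal homogeneous closed-loop system when $n=1$, when $g$ is linear, or when the noise is nondegenerate. Remark \ref{linear} recovers the linear case and supplies the direct argument asked for in \cite[Remark 5.4]{LY2}.

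The hardest step is to pass from a finite cost to a smooth Lyapunov function. For deterministic uncertain linear systems, convex nonquadratic Lyapunov functions are known to be the right tool (Molchanov--Pyatnitskiy \cite{MP}, Blanchini--Miani \cite{BMi}), and nonlinear feedback can be needed (Blanchini--Megretski \cite{BMe}). Here the control enters a second order term, and the Lyapunov inequality does not pass to mollifications in the usual way. We instead average the Legendre transform of the value function over matrices close to the identity. This is related to the smoothing of support functions in convex geometry \cite{Sch} and to Krylov's shaking of the coefficients \cite{Kry}. The use of a minimax theorem to select a worst case model for the maximum principle follows Hu--Ji \cite{HJ} and Hu--Wang \cite{HuW}.

\section{BSDEs of $L^1$ with a Sublinear Generator}

Let $\sG$ be the set of $\Gamma$-valued processes $\g=(E,F)$. The {\it weight} $\mu=\mu^\g$ is defined by
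$$d\mu(s)=-\mu(s)\big[E(s)ds+\lan F(s),dW(s)\ran\big],\qquad\mu(0)=1,$$
and $L^2_\g$ is the Hilbert space of processes $\f$ with $\dbE\int_0^\infty\mu|\f|^2ds<\infty$. Since $\Gamma$ is bounded,
\begin{equation}\label{mom}
\sup_\g\dbE\sup_{s\les T}\mu(s)^p<\infty\quad(p\in\dbR,\ T<\infty),\qquad\dbE_t\mu(s)\les e^{-E_0(s-t)}\mu(t)\quad(s\ges t).
\end{equation}
We say that $\g$ is {\it maximal} for a pair of processes $(Y,Z)$ if $g(Y,Z)=-EY-\lan F,Z\ran$ a.e. Every pair has a maximal $\g$, by measurable selection.

A real process $\f$ is called {\it regular} if
$$\lim_{k\to\infty}\sup_\g\dbE\int_0^\infty\mu|\f|{\bf1}_{\{s>k\}\cup\{|\f|>k\}}ds=0.$$
Regular processes form a vector space, and a process dominated in modulus by a regular one is regular. By \eqref{mom}, deterministic functions in $L^1(e^{-E_0s}ds)$ are regular. So is every $\f$ such that $\dbE\int_0^T\f^2ds<\infty$ for all $T$ and $\sup_\g\dbE\int_T^\infty\mu|\f|ds\to0$ as $T\to\infty$.

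\begin{lemma}\label{compact}
For large $c$, the set $\cM=\{\mu^\g\mid\g\in\sG\}$ is convex and weakly compact in the separable Hilbert space $\mathbb H=L^2_{\mathbb F}(e^{-cs}ds\,d\mathbb P)$. For regular $\f$, the map $\mu\mapsto\dbE\int_0^\infty\mu\f\,ds$ is finite and weakly continuous on $\cM$.
\end{lemma}

\begin{proof}
Consider the triples $(\mu,\alpha,\beta)\in\mathbb H\times\mathbb H\times\mathbb H^d$ that satisfy $\mu=1-\int_0^\cdot\alpha\,ds-\int_0^\cdot\lan\beta,dW\ran$ and take values in the closed convex cone $\{a(1,E,F)\mid a\ges0,\ (E,F)\in\Gamma\}$. They form a closed convex set. By uniqueness for linear SDEs, they are exactly the triples $\mu^\g(1,E,F)$ with $\g\in\sG$. As $\dbE\mu^\g(s)^2\les e^{Ks}$, this set is bounded for large $c$. Hence it is weakly compact, and so is its projection $\cM$. For regular $\f$, the map in question is a uniform limit on $\cM$ of bounded linear functionals.
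\end{proof}

Now fix a deterministic $h\ges0$ in $L^1(e^{-E_0s}ds)$ and a process $\f\ges-h$ with locally integrable paths. Put
$$\cE[\f]=\sup_{\g\in\sG}\dbE\int_0^\infty\mu^\g\f\,ds,\qquad\rho(s)=\int_s^\infty e^{-E_0(\tau-s)}h(\tau)d\tau.$$
The shift of a process is $\f^{t,\omega}(s,\omega')=\f(t+s,\omega\otimes_t\omega')$, where $\otimes_t$ is concatenation of paths at time $t$. In taking shifts we use versions that are progressive for the raw filtration.

\begin{lemma}\label{shift}
For every $t>0$, $\displaystyle\cE[\f]=\sup_\g\dbE\Big[\int_0^t\mu\f\,ds+\mu(t)\cE[\f^{t,\omega}]\Big]$.
\end{lemma}

\begin{proof}
Let $\{\mu^{\g_j}\}$ be norm dense in $\cM$. By Fatou's lemma for $\f+h$ and Lemma \ref{compact} for $h$, the supremum defining $\cE$ may be taken over the $\g_j$. Thus $\omega\mapsto\cE[\f^{t,\omega}]$ is measurable. Conditioning on $\mathcal F_t$ gives ``$\les$'', since $\g^{t,\omega}\in\sG$. For the converse, continue a given $\g$ after time $t$ by whichever of $\g_1,\dots,\g_k$ is best for $\f^{t,\omega}$. Then let $k\to\infty$ and use monotone convergence.
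\end{proof}

By a {\it solution} of
\begin{equation}\label{BSDE}
dY=-[g(Y,Z)+\f]ds+\lan Z,dW\ran,\qquad s\ges0,
\end{equation}
we mean one with $Y$ continuous, $Y\ges-\rho$, and $Z$ pathwise locally square integrable. The next result combines the duality of \cite{EPQ} with monotone approximation as in \cite{Peng}.

\begin{proposition}\label{bsde}
Equation \eqref{BSDE} has a solution if and only if $\cE[\f]<\infty$. It then has a smallest solution $(Y,Z)$, and $Y(0)=\cE[\f]$. If $\g$ attains the supremum $\cE[\f]$, then $\g$ is maximal for $(Y,Z)$ and
\begin{equation}\label{rep}
\mu(s)Y(s)=\dbE_s\int_s^\infty\mu\f\,d\tau.
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that a c\`adl\`ag $Y\ges-\rho$ satisfies \eqref{BSDE} with an extra term $-d\Lambda$, where $\Lambda$ is nondecreasing and $\Lambda(0)=0$. For $\g\in\sG$ let $\Delta=g(Y,Z)+EY+\lan F,Z\ran\ges0$. Then $\mu Y+\int_0^\cdot\mu[(\f+\Delta)d\tau+d\Lambda]$ is a local martingale with an integrable lower bound on each bounded interval, hence a supermartingale. Since $e^{-E_0T}\rho(T)\to0$, we obtain
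\begin{equation}\label{super}
\mu(s)Y(s)\ges\dbE_s\int_s^\infty\mu\,[(\f+\Delta)d\tau+d\Lambda].
\end{equation}
In particular, every solution has $Y(0)\ges\cE[\f]$.

Now let $\cE[\f]<\infty$. Let $(Y_k,Z_k)$ be the square integrable solution on $[0,k]$ with generator $g+\f\wedge k$ and terminal value $-\rho(k)$. We have $\rho'=E_0\rho-h\les g(-\rho,0)+\f\wedge k$, so comparison gives $-\rho\les Y_k\les Y_{k+1}$ on $[0,k]$. For $\g$ maximal for $(Y_k,Z_k)$,
$$\mu(s)Y_k(s)=\dbE_s\Big[\int_s^k\mu(\f\wedge k)d\tau-\mu(k)\rho(k)\Big]\les\dbE_s\int_s^\infty\mu\f\,d\tau.$$
Hence $Y=\lim_kY_k$ satisfies $Y(0)\les\cE[\f]$ and, by \eqref{super}, lies below every solution.

For every $\g$, the process $\mu Y+\int_0^\cdot\mu\f\,d\tau$ is an increasing limit of continuous supermartingales with bounded initial values. Such a limit is a c\`adl\`ag supermartingale \cite[VI.18]{DM}. By the Doob--Meyer decomposition and martingale representation, $Y$ satisfies \eqref{BSDE} for some $Z$, up to a term $-d\Lambda$ with $\Lambda$ predictable and of finite variation. Taking $\g$ maximal for $(Y,Z)$ shows that $\Lambda$ is nondecreasing. Now \eqref{super} gives $Y(0)=\cE[\f]$ and $\inf_\g\dbE\int_0^\infty\mu\,d\Lambda=0$. By \eqref{mom}, $(\dbE\sqrt{\Lambda(T)})^2\les K_T\dbE\int_0^T\mu\,d\Lambda$ for all $\g$. Thus $\Lambda=0$, and $(Y,Z)$ is a solution.

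If $\g$ attains the supremum, \eqref{super} forces $\Delta=0$. The supermartingale $\mu Y+\int_0^\cdot\mu\f\,d\tau$ dominates the martingale $\dbE_s\int_0^\infty\mu\f\,d\tau$ and has the same initial value. So they coincide, which is \eqref{rep}.
\end{proof}

\section{The Optimal Control Problem and Its Value Function}

By (H2), there are $\delta,\kappa>0$, independent of $w$, such that
$$f(s,x,u)+\kappa|w(s)|^2\ges\delta(|x|^2+|u|^2).$$
Thus Section 2 applies with $h=\kappa|w|^2$. For $\xi=(x,w)$ and $u\in\sU$, set
$$J^\g(\xi;u)=\dbE\int_0^\infty\mu^\g f(s,X,u)ds,\qquad J(\xi;u)=\sup_{\g\in\sG}J^\g(\xi;u),\qquad V(\xi)=\inf_{u\in\sU}J(\xi;u).$$
By Proposition \ref{bsde}, $J(\xi;u)$ is the initial value of the smallest solution of \eqref{BSDE0}, and it is $+\infty$ if there is no solution. When $w=0$ we write $x$ for $\xi$.

\medskip

{\bf Problem (LQ).} Given $\xi$, find $\bar u\in\sU$ with $J(\xi;\bar u)=V(\xi)<\infty$.

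\medskip

If such a control exists, the problem is {\it open-loop solvable} at $\xi$. We record two estimates. If $(X,u)$ and $(X',u')$ are state-control pairs with the same $\xi$, then It\^o's formula and Gronwall's inequality give
\begin{equation}\label{gron}
\sup_{s\les T}\dbE\big[\mu(s)|X(s)-X'(s)|^2\big]\les K_T\,\dbE\int_0^T\mu|u-u'|^2ds.
\end{equation}
For the second estimate, let a hat denote the addition of $\kappa\|w\|_\cH^2$. Then
$$\widehat J^\g(\xi;u)=\dbE\int_0^\infty\mu\,(f+\kappa|w|^2)ds+\kappa\int_0^\infty\big(e^{-E_0s}-\dbE\mu(s)\big)|w|^2ds$$
is a nonnegative quadratic form in $(\xi,u)$. Consequently $\widehat J$ and $\widehat V$ are convex. Put
$$N_T(X,u)=\dbE\Big(\int_0^T(|X|^2+|u|^2)ds\Big)^{1/2}.$$
By \eqref{mom} and the Cauchy--Schwarz inequality, $\widehat J^\g(\xi;u)\ges4c_TN_T(X,u)^2$ with $c_T>0$ independent of $\g$. The parallelogram law for each $\widehat J^\g$ therefore yields
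\begin{equation}\label{mid}
\widehat V\Big(\frac{\xi+\xi'}2\Big)+c_TN_T(X-X',u-u')^2\les\frac12\widehat J(\xi;u)+\frac12\widehat J(\xi';u').
\end{equation}

In the next result, $\dbX$ is either $\dbR^n\times\{0\}$ or $\dbR^n\times\cH$, and $\xi_t=(X(t),w(t+\cdot))$. In the first case, by convexity, its hypothesis just says that $V$ is finite.

\begin{proposition}\label{dpp}
Suppose that $V$ is bounded above on bounded subsets of $\dbX$.

{\rm(i)} Each $\xi\in\dbX$ has a unique optimal pair $(X^\xi,u^\xi)$. It depends continuously on $\xi$ for every $N_T$.

{\rm(ii)} For all $u\in\sU$ and $t>0$, $V(\xi)\les\sup_\g\dbE[\int_0^t\mu f\,ds+\mu(t)V(\xi_t)]$. Along the optimal pair, $\int_0^t\mu f\,ds+\mu(t)V(\xi_t)$ is a supermartingale for every $\g$.

{\rm(iii)} There is a Borel map $\bar\Th:\dbX\to\dbR^m$, with $\bar\Th(\lambda\xi)=\lambda\bar\Th(\xi)$ for $\lambda\in\dbR$, such that $u^\xi(t)=\bar\Th(\xi_t)$ a.e.\ along every optimal pair.
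\end{proposition}

\begin{proof}
(i) By \eqref{mid}, minimizing pairs are Cauchy for every $N_T$. Their limit is a state-control pair, and it is optimal by Fatou's lemma for each $\widehat J^\g$. The convex function $\widehat V$ is locally bounded, hence continuous. So \eqref{mid} also gives uniqueness and continuity. In particular, we may choose versions of $(X^\xi,u^\xi)$ that are jointly measurable in $(\xi,s,\omega)$.

(ii) Let $\tilde u$ equal $u$ before $t$, and let $\tilde u^{t,\omega}=u^{\xi_t(\omega)}$. By Lemma \ref{shift},
$$J(\xi;u)=\sup_\g\dbE\Big[\int_0^t\mu f\,ds+\mu(t)J(\xi_t;u^{t,\omega})\Big]\ges\sup_\g\dbE\Big[\int_0^t\mu f\,ds+\mu(t)V(\xi_t)\Big]=J(\xi;\tilde u)\ges V(\xi).$$
This proves the first claim. For $u=u^\xi$ equality holds throughout, and uniqueness gives
\begin{equation}\label{flow}
(u^\xi)^{t,\omega}=u^{\xi_t(\omega)}\qquad\hbox{for a.e. }\omega.
\end{equation}
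The same equality, started from $\xi_t(\omega)$ and tested with $\g^{t,\omega}$, gives the supermartingale inequality.

(iii) The maps $\Th_j(\xi)=j\,\dbE\int_0^{1/j}u^\xi ds$ are continuous by (i). They are homogeneous, since $u^{\lambda\xi}=\lambda u^\xi$. Let $\bar\Th=\lim_j\Th_j$ where the limit exists, and $\bar\Th=0$ elsewhere. By \eqref{flow},
$$\Th_j(\xi_t)=\dbE_t\Big[j\int_t^{t+1/j}u^\xi ds\Big].$$
For a.e.\ $t$, the averages in brackets converge a.s.\ to $u^\xi(t)$. Their supremum in modulus is integrable on $[0,T]\times\Omega$, by the Hardy--Littlewood inequality in $L^2$ applied pathwise and $N_{T+1}(X^\xi,u^\xi)<\infty$. Conditional dominated convergence completes the proof.
\end{proof}

For the rest of this section and in Section 4, let $w=0$. For $\g=(E,F)\in\Gamma$ define
\begin{align*}
\cL^\g\phi(x,u)&=\tfrac12\tr(\Si^\top\nabla^2\phi\,\Si)+\lan\nabla\phi,Ax+Bu\ran-E\phi-\lan F,\Si^\top\nabla\phi\ran,\\
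\cL\phi(x,u)&=\tfrac12\tr(\Si^\top\nabla^2\phi\,\Si)+\lan\nabla\phi,Ax+Bu\ran+g(\phi,\Si^\top\nabla\phi)=\max_{\g\in\Gamma}\cL^\g\phi(x,u),
\end{align*}
where $\Si=\Si(x,u)$. For $\phi\in C^2$ and $\g\in\sG$, It\^o's formula reads
\begin{equation}\label{ito}
d\big(\mu\phi(X)\big)=\mu\,\cL^{\g(s)}\phi(X,u)ds+\mu\lan\Si^\top\nabla\phi(X)-\phi(X)F,dW\ran.
\end{equation}
If $\g$ is maximal for $(\phi(X),\Si^\top\nabla\phi(X))$, the drift is $\mu\cL\phi(X,u)$. We then call $\g$ {\it maximal for $\phi$} along $(X,u)$.

\begin{proposition}\label{growth}
Let $V$ be finite on $\dbR^n$. Then $V$ is strictly convex, positive off the origin, and $V(\lambda x)=\lambda^2V(x)$ for $\lambda\in\dbR$. Moreover, $|u^x|\les K_0|X^x|$ a.e., with $K_0$ independent of $x$.
\end{proposition}

\begin{proof}
Homogeneity is clear. Strict convexity follows from \eqref{mid}, because $X^x-X^{x'}$ is continuous and starts from $x-x'$. Positivity follows.

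Let $|x|=1$, and let $\ell\les V$ be affine with $\ell(x)=V(x)$. Its coefficients are bounded uniformly in $x$. Fix $\g$ and $t\les1$. For $\phi=\ell$ and the optimal pair, the stochastic integral in \eqref{ito} is a martingale, by \eqref{mom} and $X^x,u^x\in L^2_\g$. Proposition \ref{dpp}(ii) gives
$$\delta\,\dbE\int_0^t\mu(|X^x|^2+|u^x|^2)ds\les\ell(x)-\dbE[\mu(t)\ell(X^x(t))]\les K\dbE\int_0^t\mu(1+|X^x|+|u^x|)ds.$$
By Young's inequality, $\dbE\int_0^t\mu|u^x|^2ds\les Kt$. Then $\dbE\int_0^t|u^x|ds\les K_0t$ by \eqref{mom}. Hence $|\Th_j(x)|\les K_0$ for all $j$, and $|\bar\Th(y)|\les K_0|y|$ for all $y\in\dbR^n$.
\end{proof}

In particular, the optimal pairs of the homogeneous problem have moments of all orders on bounded intervals.

\section{Stabilizability and an Equivalence}

A map $\Th:\dbR^n\to\dbR^m$ is {\it homogeneous} if $\Th(\lambda x)=\lambda\Th(x)$ for all $\lambda\in\dbR$. Its {\it closed-loop system} is
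\begin{equation}\label{cl}
dX=[AX+B\Th(X)]ds+\Si(X,\Th(X))dW,\qquad X(0)=x.
\end{equation}

\begin{definition}
A Lipschitz homogeneous map $\Th$ is a {\it $g$-stabilizer} if the solution of \eqref{cl} satisfies $\cE[|X|^2]<\infty$ for every $x$. The system is {\it $g$-stabilizable} if it has a $g$-stabilizer.
\end{definition}

For linear $g$ and linear $\Th$, this is the weighted $L^2$-stabilizer of \cite{LY2}. Let $\sQ$ be the set of continuous $\phi:\dbR^n\to[0,\infty)$ with $\phi(\lambda x)=\lambda^2\phi(x)$ for $\lambda\in\dbR$. Let $\sQ^k$ consist of the convex $\phi\in\sQ$ that are positive and $C^k$ off the origin. The counterpart of the ARE is
\begin{equation}\label{Ric}
\inf_{u\in\dbR^m}\big\{\cL v(x,u)+f_0(x,u)\big\}=0,\qquad x\ne0.
\end{equation}
A function $v\in\sQ$ is a viscosity {\it subsolution} if $\inf_u(\cL\chi+f_0)(x,u)\ges0$ whenever $\chi\in C^2$ touches $v$ from above at some $x\ne0$. It is a {\it supersolution} if this infimum is $\les0$ whenever $\chi$ touches from below. It is a {\it solution} if it is both.

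\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} hold and $w=0$. The following are equivalent.

{\rm(a)} $V(x)<\infty$ for every $x\in\dbR^n$.

{\rm(b)} For every $x$ and every $\g\in\sG$ there is a control $u$, which may depend on $\g$, with $J^\g(x;u)<\infty$.

{\rm(c)} The system is $g$-stabilizable.

{\rm(d)} Some $\phi\in\sQ^\infty$ satisfies the Lyapunov inequality $\inf_u\cL\phi(x,u)<0$ for all $x\ne0$.

{\rm(e)} Equation \eqref{Ric} has a viscosity solution in $\sQ$.

\noindent In this case, $V$ is the only viscosity solution of \eqref{Ric} in $\sQ$.
\end{theorem}

The proof needs three preparations. First note that $\phi\in\sQ^2$ has a Lipschitz gradient, and that It\^o's formula holds for it with the convention $\nabla^2\phi(0)=0$. Indeed, the Hessians of its mollifications converge boundedly off the origin, and the diffusion coefficient of an It\^o process $X$ vanishes a.e.\ on $\{X=0\}$ by the occupation time formula.

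\begin{lemma}\label{select}
Let $\phi\in\sQ^2$ satisfy
\begin{equation}\label{strict}
\inf_u(\cL\phi+f_0)(x,u)<0,\qquad x\ne0.
\end{equation}
Then there is a $g$-stabilizer $\Th$, smooth off the origin, such that
\begin{equation}\label{pair}
(\cL\phi+f_0)(x,\Th(x))\les0,\qquad x\in\dbR^n,
\end{equation}
and $J(x;\Th(X))\les\phi(x)$ for all $x$.
\end{lemma}

\begin{proof}
The function $\cL\phi+f_0$ is continuous for $x\ne0$ and even in $(x,u)$. It is convex in $u$, because $\phi$ and $g$ are convex. A partition of unity on the unit sphere therefore gives a smooth map $\theta$ with $(\cL\phi+f_0)(x,\theta(x))<0$ there. The odd map $\frac12[\theta(x)-\theta(-x)]$ has the same property. Its homogeneous extension $\Th$ is Lipschitz and satisfies \eqref{pair}. By \eqref{ito}, $\mu\phi(X)+\int_0^\cdot\mu f_0\,ds$ is a nonnegative local supermartingale along \eqref{cl}, for every $\g$. This gives the bound on $J$.
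\end{proof}

The following is the key step.

\begin{proposition}\label{smooth}
Let $V$ be finite on $\dbR^n$. For small $\e>0$ there are $\phi_\e\in\sQ^\infty$ satisfying \eqref{strict}, with $\phi_\e/V\to1$ uniformly on $\dbR^n\setminus\{0\}$ as $\e\to0$.
\end{proposition}

\begin{proof}
{\it Step 1: The function.} By Proposition \ref{growth}, the conjugate $V^*(p)=\sup_y\{\lan p,y\ran-V(y)\}$ belongs to $\sQ$, is $C^1$, and is positive off the origin. Let $\e<1/2$, and let $\nu$ be a probability measure on $\dbR^{n\times n}$ with a smooth density supported in $\{|G-I|\les\e\}$. Define
$$\psi(p)=\int V^*(G^\top p)\,\nu(dG)+\frac\e4|p|^2,\qquad\phi=\psi^*.$$
Near any $p_0\ne0$ we have $p=H(p)^\top p_0$, where $H(p)=I+p_0(p-p_0)^\top/|p_0|^2$ is invertible. The substitution $G'=H(p)G$ moves the dependence on $p$ to the density. Hence $\psi$ is smooth off the origin, where $\nabla^2\psi\ges\frac\e2I$. Since $\nabla\phi=(\nabla\psi)^{-1}$, we get $\phi\in\sQ^\infty$. As $\e\to0$, $\psi/V^*\to1$ uniformly. Because $(\lambda V^*)^*=V/\lambda$ for $\lambda>0$, also $\phi/V\to1$ uniformly.

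For any bounded measurable family $(y_G)$ and any $z\in\dbR^n$, Fenchel's inequality gives
\begin{equation}\label{fenchel}
\phi\Big(\int Gy_G\,\nu(dG)+z\Big)\les\int V(y_G)\,\nu(dG)+\frac{|z|^2}\e.
\end{equation}
Fix $x$ with $|x|=1$, and from now on take $p=\nabla\phi(x)$, $y_G=\nabla V^*(G^\top p)$ and $z=\frac\e2p$. Then $\int Gy_G\,\nu(dG)+z=\nabla\psi(p)=x$, and \eqref{fenchel} is an equality. From $\lan p,x\ran=2\psi(p)\ges c|p|^2$ we get $|y_G|\les K$ and $|z|\les K\e$. Here and below, $K$ does not depend on $\e$, $x$, $\g$ or $t\in(0,1]$.

\smallskip

{\it Step 2: A control for $x$.} Let $(X^G,u^G)$ be the optimal pair starting from $y_G$. By Proposition \ref{growth}, these pairs are bounded in $L^4(\Omega)$, uniformly for $s\les1$. By linearity and the stochastic Fubini theorem,
$$(\bar X,u)=\int(X^G,u^G)\,\nu(dG)$$
is a state-control pair. Let $X$ be the state starting from $x$ under the same control $u$. Then $X-\bar X$ solves the uncontrolled equation, and its initial value $z+\int(G-I)y_G\,\nu(dG)$ has norm at most $K\e$. Consider
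$$\zeta=X-\int GX^G\,\nu(dG)=(X-\bar X)+\int(I-G)X^G\,\nu(dG),\qquad\zeta(0)=z.$$
The second expression shows that $\zeta$, its drift and its diffusion coefficient have $L^4(\Omega)$ norms at most $K\e$ on $[0,1]$. It\^o's formula and \eqref{mom} give
$$\dbE\big[\mu(t)|\zeta(t)|^2\big]\les|z|^2+K\e^2t.$$
By the convexity of $f_0$ and the bound on $X-\bar X$,
$$\dbE\int_0^t\mu f_0(X,u)ds\les\int\dbE\int_0^t\mu f_0(X^G,u^G)ds\,\nu(dG)+K\e t.$$
Now apply \eqref{fenchel} to $(X^G(t))$ and $\zeta(t)$, and apply Proposition \ref{dpp}(ii) to each $X^G$. For every $\g$ we obtain
\begin{equation}\label{approx}
\dbE\Big[\mu(t)\phi(X(t))+\int_0^t\mu f_0(X,u)ds\Big]\les\int V(y_G)\,\nu(dG)+\frac{|z|^2}\e+K\e t=\phi(x)+K\e t.
\end{equation}

{\it Step 3: The pointwise inequality.} Since $\phi$ is convex, $\cL\phi+f_0$ is uniformly convex in $u$. So $\Psi(y)=\min_u(\cL\phi+f_0)(y,u)$ is continuous and homogeneous of degree two. Take $\g$ maximal for $\phi$ along $(X,u)$. By \eqref{ito} and \eqref{approx}, $\dbE\int_0^t\mu\Psi(X)ds\les K\e t$. Dividing by $t$ and letting $t\to0$ gives $\Psi(x)\les K\e$. As $f_0(x,\cdot)\ges\delta$ for $|x|=1$, the minimizer $u$ satisfies
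$$\cL\phi(x,u)+(1-2K\e/\delta)f_0(x,u)<0.$$
Thus $\phi_\e=\phi/(1-2K\e/\delta)$ has the required properties for small $\e$.
\end{proof}

\begin{lemma}\label{visc}
{\rm(i)} If $V$ is finite on $\dbR^n$, it is a viscosity solution of \eqref{Ric}. This remains true when the infimum is restricted to $|u|\les K_0|x|$.

{\rm(ii)} If $v\in\sQ$ is a subsolution and $\bar v\in\sQ$ is a supersolution of \eqref{Ric}, then $v\les\bar v$.
\end{lemma}

\begin{proof}
(i) Since $0\les V\les K|\cdot|^2$, we may assume that a test function $\chi$ at $x$ has bounded second derivatives and lies on one side of $V$ globally. If $\chi\ges V$, Proposition \ref{dpp}(ii) with a constant control $u$ gives
$$0\les\sup_\g\dbE\int_0^t\mu\,(\cL\chi+f_0)(X,u)ds.$$
Divide by $t$ and let $t\to0$. As $\mu(s)\to1$ in $L^2(\Omega)$ uniformly in $\g$, we get $(\cL\chi+f_0)(x,u)\ges0$. If $\chi\les V$, take $\g$ maximal for $\chi$ along the optimal pair. The supermartingale property and Proposition \ref{growth} give
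$$\dbE\int_0^t\mu\min_{|u|\les K_0|X^x|}(\cL\chi+f_0)(X^x,u)\,ds\les0,$$
and we again divide by $t$ and let $t\to0$.

(ii) If $\bar v(x)=0$ for some $x\ne0$, the test function $0$ gives $\inf_uf_0(x,u)\les0$, which is false. So $\bar v>0$ off the origin. If the claim fails, there are $\theta\in(0,1)$ and a unit vector $\hat x$ with $\theta v\les\bar v$ and $\theta v(\hat x)=\bar v(\hat x)$. Note that $\theta v$ is a subsolution with $\theta f_0$ in place of $f_0$. Let $(x_\alpha,y_\alpha)$ maximize
$$\theta v(x)-|x-\hat x|^4-\bar v(y)-\frac\alpha2|x-y|^2\qquad\hbox{over }|x-\hat x|,|y-\hat x|\les\frac12.$$
As $\alpha\to\infty$, we have $x_\alpha,y_\alpha\to\hat x$ and $\alpha|x_\alpha-y_\alpha|^2\to0$. Put $p=\alpha(x_\alpha-y_\alpha)$. The theorem on sums \cite[Theorem 3.2]{CIL} gives symmetric matrices $M,N$ with
$$\lan Ma,a\ran-\lan Na',a'\ran\les3\alpha|a-a'|^2,\qquad a,a'\in\dbR^n,$$
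such that $(p+o(1),M+o(1))$ is a limiting superjet of $\theta v$ at $x_\alpha$, and $(p,N)$ is a limiting subjet of $\bar v$ at $y_\alpha$.

The expression in braces in \eqref{Ric}, divided by $1+|u|^2$, is continuous in the point, the value and the jet, uniformly in $u$. Hence for some $u_\alpha$ the supersolution inequality holds at the limiting subjet with an error at most $(1+|u_\alpha|^2)/\alpha$. Use the same $u_\alpha$ in the subsolution inequality and subtract. Since $|\Si(x,u)-\Si(y,u)|\les K|x-y|$ for all $u$, and $g$ is Lipschitz,
$$f_0(y_\alpha,u_\alpha)-\theta f_0(x_\alpha,u_\alpha)\les K\alpha|x_\alpha-y_\alpha|^2+K|\theta v(x_\alpha)-\bar v(y_\alpha)|+o(1)(1+|u_\alpha|^2).$$
The right side is $o(1)(1+|u_\alpha|^2)$, and the left side is at least $[(1-\theta)\delta-o(1)](1+|u_\alpha|^2)$. This is a contradiction.
\end{proof}

We shall use Fan's minimax theorem \cite{Fan} in the following form. Let $\cM$ be compact and convex, let $U$ be convex, and let $\Phi:\cM\times U\to\dbR$ be continuous and affine in the first variable and convex in the second. Then $\inf_U\max_\cM\Phi=\max_\cM\inf_U\Phi$.

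\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{smooth} gives (a)$\Rightarrow$(d). If (d) holds, compactness of the sphere gives $u_1,\dots,u_k$ with $\min_i\cL\phi(x,u_i)\les-c$ for $|x|=1$. A large multiple of $\phi$ then satisfies \eqref{strict}, and Lemma \ref{select} gives (c). The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) are immediate. Lemma \ref{visc} gives (a)$\Rightarrow$(e) and the last assertion. Two implications remain.

\smallskip

(b)$\Rightarrow$(a). Fix $x$, and let $L=\sup_\g\inf_uJ^\g(x;u)$. If $L=\infty$, choose $\g_k$ with $\inf_uJ^{\g_k}(x;u)\ges4^k$. By Lemma \ref{compact}, $\sum_{k\ges1}2^{-k}\mu^{\g_k}=\mu^\g$ for some $\g\in\sG$. Then $J^\g(x;u)=\infty$ for every $u$, contrary to (b). So $L<\infty$.

Apply the minimax theorem to $\dbE\int_0^k\mu f_0(X,u)ds$, with $U$ the set of bounded controls. For each $\mu$ the infimum over $U$ is at most $L$, by truncation and \eqref{gron}. So there is a bounded control $u_k$, vanishing after time $k$, with
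$$\dbE\int_0^k\mu^\g f_0(X_k,u_k)ds\les L+1\qquad\hbox{for all }\g\in\sG.$$
Fix $\g_0\in\sG$. The sequence $(u_k)$ is bounded in $L^2_{\g_0}$. By Mazur's lemma, convex combinations of its tails converge in $L^2_{\g_0}$ to some $u$. By \eqref{gron}, along a subsequence both the controls and the states converge a.e. Convexity and Fatou's lemma give $\dbE\int_0^T\mu^\g f_0(X,u)ds\les L+1$ for all $T$ and $\g$. Hence $V(x)\les L+1$.

\smallskip

(e)$\Rightarrow$(a). Let $\bar v\in\sQ$ be a solution, and fix $c>0$ with $c\bar v(x)\les f_0(x,u)$ for all $(x,u)$. Let $V_\lambda$ be the value function for the generator $g(y,z)-\lambda y$, whose weights are $e^{-\lambda s}\mu^\g$. The zero control shows that $V_\lambda$ is finite for large $\lambda$.

Suppose that $\lambda\ges0$ and $V_\lambda$ is finite. By Lemma \ref{visc}(i) and $\lambda V_\lambda\ges0$, $V_\lambda$ is a subsolution of \eqref{Ric}. Hence $V_\lambda\les\bar v$. Take the optimal pair for $V_\lambda(x)$ and any $\g$. By Proposition \ref{dpp}(ii),
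$$I(t):=\dbE\int_t^\infty e^{-\lambda s}\mu f_0\,ds\les\dbE\big[e^{-\lambda t}\mu(t)V_\lambda(X(t))\big]\les-I'(t)/c\qquad\hbox{for a.e. }t.$$
Thus $I(t)\les e^{-ct}\bar v(x)$, and integration by parts gives $\dbE\int_0^\infty e^{-(\lambda-c/2)s}\mu f_0\,ds\les2\bar v(x)$. So $V_{\lambda'}$ is finite for all $\lambda'\ges\lambda-c/2$. As $c$ does not depend on $\lambda$, finitely many such steps show that $V=V_0$ is finite.
\end{proof}

\section{Open-Loop and Closed-Loop Solvability}

We return to general $w\in\cH$ and introduce the following hypothesis.

\medskip

{\bf(H3)} The system is $g$-stabilizable.

\medskip

Under (H3), Section 4 provides $\phi\in\sQ^2$ and a Lipschitz homogeneous $\Th$ satisfying \eqref{pair}. Fix any such pair.

\begin{lemma}\label{iss}
Let $\g\in\sG$ and $\beta,\varsigma\in L^2_\g$, and suppose that $dX=[AX+B\Th(X)+\beta]ds+[\Si(X,\Th(X))+\varsigma]dW$ on $[t,\infty)$. Then, for $s\ges t$,
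$$\dbE\big[\mu(s)|X(s)|^2\big]\les Ke^{-c(s-t)}\dbE\big[\mu(t)|X(t)|^2\big]+K\dbE\int_t^se^{-c(s-\tau)}\mu\,(|\beta|^2+|\varsigma|^2)d\tau,$$
where $K,c>0$ do not depend on $\g,t,\beta,\varsigma$ or $X(t)$.
\end{lemma}

\begin{proof}
We have $|\nabla\phi(x)|\les K|x|$ and $|\nabla^2\phi|\les K$, and $\phi$ is comparable to $|x|^2$. By \eqref{pair}, the drift of $\mu\phi(X)$ is at most
$$\mu\big[-\delta|X|^2+K|X|(|\beta|+|\varsigma|)+K|\varsigma|^2\big]\les\mu\big[-c\phi(X)+K(|\beta|^2+|\varsigma|^2)\big].$$
Multiply by $e^{cs}$, localize, and apply Fatou's lemma.
\end{proof}

Taking $(\beta,\varsigma)=(b,\sigma)$ and integrating in $s$ gives $V(x,w)\les K(|x|^2+\|w\|_\cH^2)$. So under (H3), Proposition \ref{dpp} applies with $\dbX=\dbR^n\times\cH$.

\begin{proposition}\label{saddle}
Let {\rm(H1)--(H3)} hold. For every $\xi$ there is $\bar\g\in\sG$ such that
$$J^\g(\xi;u^\xi)\les J^{\bar\g}(\xi;u^\xi)=V(\xi)\les J^{\bar\g}(\xi;u),\qquad\g\in\sG,\quad u\in\sU.$$
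\end{proposition}

\begin{proof}
Let $\sU_0$ be the convex set of controls for which $|X|^2+|u|^2$ is regular. For such controls $f(\cdot,X,u)$ is regular. A control that is bounded on $[0,t]$ and equals $\Th(X)$ afterwards belongs to $\sU_0$. Indeed, its state has bounded fourth moments on bounded intervals, and Lemma \ref{iss} bounds $\sup_\g\dbE[\mu(s)|X(s)|^2]$ by an integrable function of $s$.

Suppose that $J^\g(\xi;u)<\infty$. Then $X,u\in L^2_\g$, so $\dbE[\mu(t)|X(t)|^2]\to0$ along a sequence $t\to\infty$. For such a $t$, truncate $u$ on $[0,t]$ and use the feedback $\Th$ afterwards. By \eqref{gron} and Lemma \ref{iss}, the resulting pairs approximate $(X,u)$ in $L^2_\g$. Hence $\inf_{\sU_0}J^\g=\inf_\sU J^\g$ for every $\g$. Lemma \ref{compact} and the minimax theorem now give $\bar\g$ with
$$V(\xi)\les\inf_{\sU_0}J=\inf_\sU J^{\bar\g}\les J^{\bar\g}(\xi;u^\xi)\les J(\xi;u^\xi)=V(\xi).$$
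All these inequalities are therefore equalities.
\end{proof}

\begin{theorem}\label{open}
Let {\rm(H1)--(H2)} hold. Problem {\rm(LQ)} is open-loop solvable at every $\xi\in\dbR^n\times\cH$ if and only if {\rm(H3)} holds. In this case the optimal control is unique. A state-control pair $(X,u)$ of \eqref{state} is then optimal if and only if, for some $\g=(E,F)\in\sG$, the system
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
&d\cY=-\Big[\Big(A-EI-\sum_iF_iC_i\Big)^\top\cY+\sum_i(C_i-F_iI)^\top\cZ_i+QX+S^\top u+q\Big]ds+\sum_i\cZ_i\,dW_i,\\
&dY=\big[EY+\lan F,Z\ran-f(s,X,u)\big]ds+\lan Z,dW\ran,\\
&X,u,\cY,\cZ\in L^2_\g,\qquad\mu(s)Y(s)=\dbE_s\int_s^\infty\mu f(\tau,X,u)d\tau,
\end{aligned}\right.
\end{equation}
has a solution satisfying the stationarity and maximum conditions
\begin{equation}\label{stat}
\Big(B-\sum_iF_iD_i\Big)^\top\cY+\sum_iD_i^\top\cZ_i+SX+Ru+r=0,\qquad-EY-\lan F,Z\ran=g(Y,Z)\qquad\hbox{a.e.}
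\end{equation}
\end{theorem}

\begin{proof}
Necessity of (H3) follows from Theorem \ref{main}. Existence and uniqueness follow from Proposition \ref{dpp}.

For the characterization, fix $\g$ and a pair $X,u\in L^2_\g$. We use the transformation of \cite{LY2}, now with random $E,F$:
$$\wt A=A-\frac12\sum_iF_iC_i-\frac{4E+|F|^2}8I,\qquad\wt B=B-\frac12\sum_iF_iD_i,\qquad\wt C_i=C_i-\frac{F_i}2I.$$
Put $a_1=\sqrt\mu\,(QX+S^\top u+q)$ and $a_2=\sqrt\mu\,(SX+Ru+r)$, and write $L^2$ for the unweighted space $L^2_{\mathbb F}(0,\infty)$. Set $p=\sqrt\mu\,\cY$ and $k_i=\sqrt\mu\,(\cZ_i-\frac12F_i\cY)$. By It\^o's formula, the conditions on $(\cY,\cZ)$ in \eqref{FBSDE}--\eqref{stat} are equivalent to $p,k\in L^2$ and
\begin{equation}\label{adj}
dp=-\Big[\wt A^\top p+\sum_i\wt C_i^\top k_i+a_1\Big]ds+\sum_ik_i\,dW_i,\qquad\wt B^\top p+\sum_iD_i^\top k_i+a_2=0.
\end{equation}
For $y,v,\beta,\varsigma\in L^2$, say that $(y,v)$ has {\it defect} $(\beta,\varsigma)$ if
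$$dy=[\wt Ay+\wt Bv+\beta]ds+\sum_i[\wt C_iy+D_iv+\varsigma_i]dW_i,\qquad y(0)=0.$$
The pairs with defect zero are exactly $(y,v)=\sqrt\mu\,(X'-X,u'-u)$ with $J^\g(\xi;u')<\infty$. For them,
$$J^\g(\xi;u')=J^\g(\xi;u)+2\ell(y,v)+\dbE\int_0^\infty f_0(y,v)ds,\qquad\ell(y,v):=\dbE\int_0^\infty\big(\lan a_1,y\ran+\lan a_2,v\ran\big)ds.$$
So $u$ minimizes $J^\g(\xi;\cdot)$ if and only if $\ell$ vanishes on the pairs with defect zero.

\smallskip

{\it Sufficiency.} For a pair with defect zero, \eqref{adj} gives $\dbE\lan p(T),y(T)\ran=-\dbE\int_0^T(\lan a_1,y\ran+\lan a_2,v\ran)ds$. The left side is integrable in $T$, so $\ell(y,v)=0$. Thus $u$ minimizes $J^\g$. By the maximum condition, $(Y,Z)$ solves \eqref{BSDE0}, and its representation in \eqref{FBSDE} gives $Y\ges-\rho$. By Proposition \ref{bsde}, for every $u'\in\sU$,
$$J(\xi;u)\les Y(0)=J^\g(\xi;u)\les J^\g(\xi;u')\les J(\xi;u').$$

{\it Necessity.} Take $\g=\bar\g$ from Proposition \ref{saddle}. Proposition \ref{bsde} gives all the assertions about $(Y,Z)$. Also, $\ell$ vanishes on the pairs with defect zero.

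Given $\beta,\varsigma\in L^2$, apply Lemma \ref{iss} with zero initial state and forcing terms $\mu^{-1/2}(\beta+\frac12\varsigma F)$ and $\mu^{-1/2}\varsigma$. Multiplying the resulting state and control by $\sqrt\mu$ gives a pair with defect $(\beta,\varsigma)$ and norm at most $K\|(\beta,\varsigma)\|_{L^2}$. Hence $\ell$ is a well-defined bounded linear functional of the defect. So there are $p,k\in L^2$ such that
\begin{equation}\label{riesz}
\ell(y,v)=\dbE\int_0^\infty\big(\lan p,\beta\ran+\lan k,\varsigma\ran\big)ds\qquad\hbox{whenever $(y,v)$ has defect $(\beta,\varsigma)$.}
\end{equation}
Taking $y=0$ and arbitrary $v$ gives the second equation in \eqref{adj}.

Next take $v=0$ and $dy=(\alpha-y)ds+\lambda\,dW$, $y(0)=0$, with arbitrary $\alpha,\lambda\in L^2$. Then $y\in L^2$, and \eqref{riesz} becomes
$$\dbE\int_0^\infty\big(\lan p,\alpha\ran+\lan k,\lambda\ran\big)ds=\dbE\int_0^\infty\lan a,y\ran ds,\qquad a:=a_1+p+\wt A^\top p+\sum_i\wt C_i^\top k_i.$$
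The BSDE $dp'=(p'-a)ds+k'dW$ has a solution in $L^2$, given by $p'(s)=\dbE_s\int_s^\infty e^{s-\tau}a\,d\tau$. By It\^o's formula for $\lan p',y\ran$, the pair $(p',k')$ satisfies the same identity for all $\alpha,\lambda$. Hence $(p,k)=(p',k')$, which gives the first equation in \eqref{adj}.
\end{proof}

We call the homogeneous problem {\it closed-loop solvable} if there is a continuous homogeneous map $\Th^*$ with the following property: for every $x$, system \eqref{cl} with $\Th=\Th^*$ has exactly one $\mathbb F$-adapted solution $X$, and $\Th^*(X)$ is optimal.

\begin{theorem}\label{closed}
Let {\rm(H1)--(H3)} hold.

{\rm(i)} There is a Borel map $\bar\Th:\dbR^n\times\cH\to\dbR^m$ such that, for all $\xi=(x,w)$,
$$u^\xi(s)=\bar\Th\big(X^\xi(s),w(s+\cdot)\big)\qquad\hbox{a.e.}$$

{\rm(ii)} Let $w=0$. For every $\e>0$ there is a $g$-stabilizer $\Th_\e$, smooth off the origin, whose closed-loop state $X_\e$ satisfies $J(x;\Th_\e(X_\e))\les(1+\e)V(x)$ for all $x$. As $\e\to0$, $(X_\e,\Th_\e(X_\e))$ converges to the optimal pair for every $N_T$.

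{\rm(iii)} Let $w=0$. If $V$ is $C^2$ off the origin, then the problem is closed-loop solvable, with $\Th^*(x)$ the minimizer in \eqref{Ric} for $v=V$. This is the case if $n=1$, or if $g$ is linear, or if $\Si(x,u)$ has rank $n$ for all $x\ne0$ and all $u$.
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{dpp}(iii). Part (ii) follows from Proposition \ref{smooth}, Lemma \ref{select} and \eqref{mid}.

(iii) If $V\in\sQ^2$, it solves \eqref{Ric} classically. By uniform convexity in $u$, the minimizer $\Th^*(x)$ is unique and continuous, and it is homogeneous once we set $\Th^*(0)=0$. Thus $(\cL V+f_0)(x,u)\ges0$, with equality only for $u=\Th^*(x)$. Take $\g$ maximal for $V$ along the optimal pair. Proposition \ref{dpp}(ii) and \eqref{ito} give $\dbE\int_0^t\mu(\cL V+f_0)(X^x,u^x)ds\les0$ for all $t$. Hence $u^x=\Th^*(X^x)$, and $X^x$ solves the closed-loop system. Conversely, any solution has cost at most $V(x)$, by the last step of the proof of Lemma \ref{select}. It is therefore optimal and equals $X^x$.

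It remains to check the three cases. If $n=1$, then $V(x)=V(1)x^2$. If $g$ is linear, then $J$ is a quadratic form, so $V$ satisfies the parallelogram law and is quadratic.

Assume the rank condition. Take $\phi_\e$ from Proposition \ref{smooth}, and let $u$ be the value at a unit vector $x$ of the corresponding feedback from Lemma \ref{select}. The $\phi_\e$ are convex and $\phi_\e\les2V$ for small $\e$, so their gradients are uniformly bounded on the sphere. By \eqref{pair},
$$\tfrac12\tr\big(\Si(x,u)^\top\nabla^2\phi_\e(x)\,\Si(x,u)\big)+\delta|u|^2\les K(1+|u|).$$
Thus $|u|\les K$, and $\Si\Si^\top\ges cI$ by compactness. It follows that $0\les\nabla^2\phi_\e\les KI$ uniformly in $\e$. So $V$ is $C^1$ with a Lipschitz gradient. By Lemma \ref{visc}(i), $V$ is a viscosity solution of
$$\min_{|a|\les K_0}\big\{\tr\big(M_a(x)\nabla^2V\big)+h_a(x)\big\}=0,$$
where $M_a=\frac12\Si\Si^\top$ and $h_a=\lan\nabla V,Ax+Bu\ran+g(V,\Si^\top\nabla V)+f_0$ are evaluated at $u=|x|a$. Locally off the origin, and uniformly in $a$, the $M_a$ are uniformly elliptic and $M_a,h_a$ are bounded and Lipschitz. Continuous viscosity solutions of such Bellman equations are locally $C^{2,\alpha}$ for some $\alpha>0$, by the Evans--Krylov theorem and its extension to variable coefficients \cite[Chapters 6 and 8]{CC}.
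\end{proof}

\begin{remark}\label{linear}
Let $d=1$, $g(y,z)=-Ey-Fz$ and $b=\sigma=0$, and assume (H3). The maximum condition is automatic, so Theorem \ref{open} gives the FBSDE of \cite[Theorem 5.2]{LY2}. With $V(x)=\lan Px,x\ran$ and $N=(B-FD)^\top P+D^\top PC+S$, equation \eqref{Ric} becomes
$$PA+A^\top P+C^\top PC+Q-EP-F(PC+C^\top P)-N^\top(R+D^\top PD)^{-1}N=0,$$
the ARE of \cite[Theorem 5.3]{LY2}, and $\Th^*=-(R+D^\top PD)^{-1}N$.

Let $M=A-EI-FC+(B-FD)\Th^*$. Along \eqref{cl} with $\Th=\Th^*$ we have $e^{Ms}x=\dbE[\mu(s)X(s)]$. Lemma \ref{iss} for the pair $(V,\Th^*)$ and the Cauchy--Schwarz inequality give $|e^{Ms}|\les Ke^{-(E+c)s/2}$. By Young's convolution inequality,
$$\eta(s)=\int_s^\infty e^{M^\top(\tau-s)}\big[(\Th^*)^\top r(\tau)+q(\tau)\big]d\tau$$
belongs to $L^2(e^{-Es}ds)$, and it solves $\dot\eta=-[M^\top\eta+(\Th^*)^\top r+q]$. This is the direct solvability asked for in \cite[Remark 5.4]{LY2}. Finally, take
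$$u=\Th^*X-(R+D^\top PD)^{-1}[(B-FD)^\top\eta+r],\qquad\cY=PX+\eta,\qquad\cZ=P(CX+Du).$$
These processes satisfy \eqref{FBSDE}--\eqref{stat}, so this affine feedback is optimal for every $x$.
\end{remark}

\section{Examples}

In this section $w=0$, $f_0=|x|^2+|u|^2$, and $E$ is constant. If $u=\Th X$ with a matrix $\Th$ and $F(\cdot)$ is deterministic, then $y(s)=e^{Es}\dbE[\mu(s)X(s)]$ satisfies
\begin{equation}\label{mean}
\dot y=\Big[A+B\Th-\sum_iF_i(s)(C_i+D_i\Th)\Big]y,\qquad\dbE\big[\mu(s)|X(s)|^2\big]\ges e^{-Es}|y(s)|^2.
\end{equation}

\begin{example}
{\it Constant $\g$ do not suffice in Theorem \ref{main}{\rm(b)}.} The mechanism is parametric resonance. Let $n=2$, $d=1$, $B=D=0$, and
$$A=\begin{pmatrix}0&1\\-5/2&0\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\1/2&0\end{pmatrix},\qquad g(y,z)=-\frac y2+3|z|.$$
For constant $F\in[-3,3]$, put $\phi=\frac{5+F}2x_1^2+x_2^2$. Then $\cL^\g\phi=\frac14x_1^2-\frac12\phi\les-\frac14\phi$. So the system is weighted $L^2$-stable in the sense of \cite{LY2} for every $(E,F)\in\Gamma$.

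Now let $F=3$ for a time $\pi/4$, then $F=-3$ for a time $\pi/2$, and repeat. Over one period, $y$ moves from $(1,0)$ through $(0,-2)$ to $(-2,0)$. Since $4>e^{3\pi/8}$, \eqref{mean} gives $V((1,0))=\infty$.
\end{example}

\begin{example}
{\it Linear feedbacks do not suffice in Theorem \ref{main}{\rm(c)}.} The construction is suggested by the projection constant $4/3$ of the hexagonal norm; see \cite{BMe} for the deterministic phenomenon. Let $n=2$, $m=1$, $d=3$ and $A=B=0$. Put $v_1=(2,0)$, $v_2=(0,2)$, $v_3=(-2,-2)$, and $l_1(x)=x_1$, $l_2(x)=x_2$, $l_3(x)=0$. Let
$$C_ix+D_iu=\frac1{20}\big(l_i(x)+u\big)v_i,\qquad g(y,z)=-\frac52y+20\max_i|z_i|.$$
For a linear $\Th$, the numbers $\lambda_i=l_i(v_i)+\Th v_i$ sum to $4$. So $\lambda_i\ges4/3$ for some $i$. With $F=-20e_i$ and $x=v_i$, \eqref{mean} gives $y(s)=e^{\lambda_is}v_i$. As $8/3>5/2$, $\Th$ is not a $g$-stabilizer.

On the other hand, let $\|x\|=\frac12[x_1^4+x_2^4+(x_1-x_2)^4]^{1/4}$ and $\phi=\|\cdot\|^2\in\sQ^\infty$. Then $\|v_i\|=2^{1/4}$, $|\lan\nabla\phi(x),v\ran|\les2\|x\|\|v\|$ and $\lan\nabla^2\phi\,v,v\ran\les6\|v\|^2$. For $u=-\frac12[\max_il_i(x)+\min_il_i(x)]$ we have $|l_i(x)+u|\les\|x\|$ for all $i$. Hence
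$$\cL\phi(x,u)\les\Big(\frac{9\sqrt2}{400}+2^{5/4}-\frac52\Big)\phi(x)<0,\qquad x\ne0.$$
By Theorem \ref{main}, the system is $g$-stabilizable.
\end{example}

\begin{example}
{\it Classical solutions do not suffice in Theorem \ref{main}{\rm(e)}.} Let $dX_1=X_2dW$, $dX_2=0$ and $g(y,z)=-y+|z|$. By Girsanov's theorem, $\dbE[\mu(s)|X(s)|^2]\les Ke^{-s}(1+s^2)|x|^2$ for all $\g$, so $V$ is finite. We have $V((1,0))=1$, while \eqref{mean} with $F=\pm1$ gives
$$V((1,a))\ges\int_0^\infty e^{-s}(1+|a|s)^2ds\ges1+2|a|.$$
So $V$ is not differentiable at $(1,0)$.
\end{example}

\section{Conclusions}

For positive definite weights and any sublinear generator, the infinite horizon recursive LQ problem is open-loop solvable for all data exactly when the system is $g$-stabilizable. Convex functions of degree two replace the quadratic forms of the linear theory, homogeneous maps replace the linear gains, and \eqref{Ric} replaces the ARE. We have proved uniqueness for the optimal closed-loop system only in the situations of Theorem \ref{closed}(iii) and Remark \ref{linear}. We do not know whether the feedback in Theorem \ref{closed}(i) can always be chosen to have this property.

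\end{document}
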